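# Distinguishing genetic pathway effects from hidden population stratification in high dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

Pathway tests gain power by adding up weak associations, and they add up weak confounding by ancestry in the same way. We ask when the two can be told apart using $n$ unrelated individuals typed at $p$ variants. Assuming that a person's two haplotypes are independent and identically distributed given an unobserved ancestry variable, we construct a test that is valid in finite samples for every form of ancestry, linkage disequilibrium and trait distribution. We study power as $n,p\to\infty$ with $p=O(n)$. For Gaussian populations in linkage equilibrium, with boundedly many ancestry axes and with axes and signal a power of $p$ below the principal component threshold, we obtain a necessary and sufficient condition for consistent detection of a signal of unknown orientation. The condition involves the smallest eigenvalue of an explicit Hankel matrix, and our test succeeds whenever it holds. For sub-Gaussian data with a bounded linkage disequilibrium spectrum and a fixed number $r$ of nonnegligible axes of any strength, the minimax detection boundary for the squared signal is

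$$(p/n)^{1/2}\max\{n^{-1/(4r+4)},\,p^{-1/(4r+2)}\}.$$

The same test attains it without knowledge of $r$.

*Some key words:* Detection boundary; Genetic pathway analysis; Hidden confounding; High-dimensional inference; Moment problem; Population stratification.

## 1. Introduction

The purpose of a pathway analysis is to learn whether a group of variants influences a trait, even if no single variant is significant. Liu et al. (2019) showed how to calibrate the sum of squared marginal statistics when the number of variants $p$ is comparable to the sample size $n$. Quadratic statistics of this kind are very sensitive. With uncorrelated Gaussian predictors, they detect an association that explains a fraction of the trait variance only slightly above $p^{1/2}/n$ (Verzelen & Gassiat, 2018).

This sensitivity extends to confounding. Ancestry shifts many allele frequencies by small amounts and may be related to the trait through the environment, which can create a spurious polygenic signal (Sohail et al., 2019). The usual remedy, adopted by Liu et al. (2019), is to adjust for principal components (Price et al., 2006). However, these reveal an ancestry axis only when its strength reaches the order $(p/n)^{1/2}$ (Patterson et al., 2006), which is $n^{1/2}$ times the strength needed to produce an association. Methods for regression with latent factors (Guo et al., 2022; Wang & Shah, 2025) rely on sparse effects and dense confounding. Linkage disequilibrium score regression (Bulik-Sullivan et al., 2015) and spectral measures of confounding (Janzing & Schölkopf, 2018; Rendsburg et al., 2022) rely on random models for the effects. Family-based tests (Spielman et al., 1993; Bates et al., 2020) need no model for ancestry, but require genotyped relatives. Veller & Coop (2024) compare the population and family designs.

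A further source of information lies within each individual. Shared ancestry makes the two haplotypes positively correlated, whereas conditioning on a trait that both influence makes them negatively correlated. The second phenomenon is classical (Bulmer, 1971). Related effects have been used to map disease loci through Hardy–Weinberg disequilibrium (Nielsen et al., 1998) and to detect heterogeneity among cases (Yuan et al., 2020), and inequalities implied by latent variables have been used to test for contagion in networks (Ver Steeg & Galstyan, 2013). These works do not determine what can be detected when the signal is spread over so many variants that its direction is hard to estimate.

In this paper we turn the sign difference into a test and identify its limits. We work with a random design, a setting that Liu et al. (2019) left open. The level of the test requires only random mating given ancestry. For a class of weakly stratified Gaussian populations, we characterize exactly those sequences of populations in which an effect can be consistently separated from confounding. We then derive the minimax boundary for each fixed number of ancestry axes. Proofs are in the Appendix.

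## 2. Methods

### 2.1. *Model and statistics*

We observe $n$ independent copies of $(h,h',y)$, where $y$ is a trait and $h,h'\in\mathbb R^p$ are haplotypes, so that the genotype is $h+h'$. The haplotypes are labelled at random, so exchanging them does not change the joint law. We assume that they are independent and identically distributed given an unobserved ancestry variable $U$, as in the structured population model of Pritchard et al. (2000). The null hypothesis is

$$H_0:\ \text{for some such } U,\ y \text{ is independent of } (h,h') \text{ given } U .$$

There is no restriction on the dimension of $U$ or on the conditional laws of $h$ and $y$.

*Remark 1.* If the variants form blocks that are independent given $U$, phase is needed only within blocks, because labels can be assigned at random in each block. For variants in linkage equilibrium given $U$, unphased genotypes suffice.

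When second moments exist, scale $y$ to have unit variance and put

$$\Sigma=E\{\mathrm{cov}(h\mid U)\},\quad S=\mathrm{cov}\{E(h\mid U)\}=\mathrm{cov}(h,h'),\quad c=\mathrm{cov}(h,y),\quad C=S-cc^{\rm T}.$$

The matrix $\Sigma$ describes linkage disequilibrium. We call the eigenvectors of $S$ ancestry axes, and its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ their strengths. We write $\theta=(p/n)^{1/2}$, and $\|\cdot\|$ for the Euclidean or spectral norm.

For a function $f$, abbreviate $f(h,y)$ and $f(h',y)$ to $f$ and $f'$. Under $H_0$ these are independent and identically distributed given $(U,y)$, so $E(ff')\ge0$. For centred data,

$$f=v^{\rm T}h-(v^{\rm T}c)y\quad\text{gives}\quad E(ff')=v^{\rm T}Cv,\qquad E(f^2)\le v^{\rm T}(\Sigma+S)v. \tag{1}$$

Thus $C$ is positive semidefinite under $H_0$, while an effect in an unstratified population gives $C=-cc^{\rm T}$. We search for a negative direction of $C$ among estimates of $c,Sc,\ldots,S^Lc$.

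To centre the data, pair the individuals and replace each pair by its difference divided by $2^{1/2}$. This preserves $H_0$, $\Sigma$, $S$ and $c$. For an integer $L\ge0$, divide the differences into $L+4$ parts of size $m=\lfloor n/(2L+8)\rfloor$. Reserve one part for §2.2 and use each of the others once, as follows.

*Step 1.* On one part, compute the average $\hat c$ of $y(h+h')/2$. On $L$ further parts, compute the averages $\hat S_1,\ldots,\hat S_L$ of $(hh'^{\rm T}+h'h^{\rm T})/2$. Set $u_0=\hat c$ and $u_k=\hat S_ku_{k-1}/\theta$.

*Step 2.* Consider the functions $f=v^{\rm T}h-ay$ with $v\in\mathrm{span}(u_0,\ldots,u_L)$ and $a\in\mathbb R$. On a new part, let $\hat f$ minimize the average of $ff'$, subject to the average of $(f^2+f'^2)/2$ being at most one.

*Step 3.* On the last part, compute

$$T^{(L)}=\exp\Big\{-m^{-1/2}\sum_{i=1}^m\hat f_i\hat f_i'-(4m)^{-1}\sum_{i=1}^m(\hat f_i^4+\hat f_i'^4)\Big\}.$$

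Step 2 is an eigenvalue problem of order at most $L+2$. Products of independent covariance estimates, as in Step 1, were used by Kong & Valiant (2018) to estimate explained variance. Step 3 is based on the following inequality.

**Lemma 1.** *If $Z$ and $Z'$ are independent and identically distributed real random variables, then $E\exp\{-ZZ'-(Z^4+Z'^4)/4\}\le1$.*

### 2.2. *Power loss in the presence of strong ancestry axes*

A strong axis adds noise to the $u_k$, but it can be estimated and downweighted. Let $\hat S$ be the estimate of $S$ from the reserved part, let $\hat S_+$ be obtained by setting its negative eigenvalues to zero, and put $M=(I+\hat S_+/\theta)^{-1/2}$. Let $T_*^{(L)}$ be the result of Steps 1–3 applied to $(Mh,Mh',y)$. Our statistic is

$$T=\sum_L2^{-L-2}\{T^{(L)}+T_*^{(L)}\},$$

where the sum is over $0\le L\le\log n$ with $m\ge1$. This is a weighted average of e-values (Vovk & Wang, 2021). We reject $H_0$ when $T\ge1/\alpha$.

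**Theorem 1.** *For all $n$, $p$ and $\alpha\in(0,1)$, every distribution in $H_0$ satisfies $\mathrm{pr}(T\ge1/\alpha)\le\alpha$.*

No moment condition or tail approximation is involved, so the bound also applies at the small levels needed when many pathways are tested.

### 2.3. *Power analysis*

From now on, $n,p\to\infty$ with $p=O(n)$, and the distribution of the data may change with $n$. We use the following condition, in which $K\ge1$ is fixed.

*Condition 1.* We have $\|\Sigma\|\le K$, and every centred linear function $f$ of $(h,y)$ satisfies $(E|f|^k)^{1/k}\le Kk^{1/2}(Ef^2)^{1/2}$ for all $k\ge1$.

Define a Hankel matrix and an index of detectability by

$$J_L=\big(\theta^{-i-j}c^{\rm T}C^{i+j+1}c\big)_{i,j=0}^L,\qquad \kappa_L=\frac{n^{1/2}\max\{0,-\lambda_{\min}(J_L)\}}{\theta^2+\|c\|^2}. \tag{2}$$

If $v=\sum_ka_k(C/\theta)^kc$, then $v^{\rm T}Cv=a^{\rm T}J_La$. The index therefore compares the negative covariance reachable by polynomials of degree $L$ with the noise in estimating it. It vanishes under $H_0$.

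**Theorem 2.** *Suppose that Condition 1 holds, $\|S\|=O(\theta)$ and $\mathrm{tr}(S)=O(pn^{-1/2})$. If $\kappa_L\to\infty$ for some fixed $L$, then $T^{(L)}\to\infty$ in probability. Hence the power of $T$ tends to one at every fixed level.*

### 2.4. *A necessary and sufficient condition for detection*

We next show that (2) limits all tests. Let $P(S,c)$ be the centred Gaussian law with $\Sigma=I$ and the given $S$ and $c$. To express that the orientation of the signal is unknown, we average power over $P(\Omega S\Omega^{\rm T},\Omega c)$, where $\Omega$ is a uniformly distributed orthogonal matrix. These laws all have the same $\kappa_L$. For a sequence of tests, let $\pi_n$ be this average power and let $\alpha_n$ be the supremum of the rejection probability over $H_0$. The tests may depend on $S$ and $c$.

**Theorem 3.** *Fix $\xi>0$ and an integer $L$ with $(2L+1)\xi>1/2$. Suppose that $S$ has bounded rank and that $\max(\|S\|,\|c\|^2)\le\theta p^{-\xi}$. Then, for every sequence of tests:*

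*(i) if $\kappa_L\to0$, then $\limsup(\pi_n-\alpha_n)\le0$;*

*(ii) if $\kappa_L$ is bounded, then $\limsup(\pi_n-\alpha_n)<1$.*

**Corollary 1.** *Under the assumptions of Theorem 3, tests with $\alpha_n\to0$ and $\pi_n\to1$ exist if and only if $\kappa_L\to\infty$. Whenever they exist, the power of $T$ at any fixed level tends to one, uniformly in $\Omega$.*

Corollary 1 is stronger than a minimax statement, since it applies separately to each sequence of populations. A test designed with full knowledge of the strengths of the axes, and of their alignment with the signal, is consistent only when $T$ is.

### 2.5. *The detection boundary with $r$ ancestry axes*

For a fixed integer $r\ge0$, put

$$\rho_r=\theta\max\{n^{-1/(4r+4)},\,p^{-1/(4r+2)}\}.$$

Let $\mathcal A_r(\rho)$ consist of the distributions that satisfy Condition 1 and

$$\lambda_{r+1}\le K\rho_r,\qquad\sum_{l>r}\lambda_l\le Kpn^{-1/2}, \tag{3}$$

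$$w^{\rm T}Cw\le-\rho\,w^{\rm T}(I+S/\theta)w\quad\text{for some }w\ne0. \tag{4}$$

Condition (3) allows $r$ axes of any strength and many weak ones. Condition (4) holds if the projection of $c$ on the null space of $S$ has squared length at least $\rho$. When $\|S\|=O(\theta)$, it amounts to $\lambda_{\min}(C)\le-\rho$, up to a constant factor in $\rho$.

**Theorem 4.** *Fix $r\ge0$ and $\alpha\in(0,1)$, and let $n,p\to\infty$ with $p=O(n)$.*

*(i) If $\rho/\rho_r\to\infty$, the power of $T$ tends to one uniformly over $\mathcal A_r(\rho)$.*

*(ii) If $\rho/\rho_r\to0$, every test of level $\alpha$ for $H_0$ has minimum power at most $\alpha+o(1)$ over $\mathcal A_r(\rho)$.*

When $p/n\to\gamma\in(0,\infty)$, association is detectable above the order $n^{-1/2}$. Excluding confounding raises the boundary to $n^{-1/4}$ even if the population is in fact unstratified. The boundary is $n^{-1/8}$ with one hidden axis and $n^{-1/12}$ with two. All these orders lie below the principal component threshold, which is constant in this regime.

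## 3. Examples

*Example 1.* Let $y=\beta^{\rm T}(h+h')+\phi(U)+\varepsilon$ have unit variance, with independent error $\varepsilon$ and arbitrary square-integrable $\phi$. Then $c-\Sigma\beta$ lies in the range of $S$. Hence (4) holds with $\rho$ equal to the squared distance from $\Sigma\beta$ to that range, whenever this is positive, whatever $\phi$ may be. If $S=0$ and $\Sigma=I$, then $\rho$ is half the heritability of the pathway. Writing $n_0=p^{1/2}/\rho$ for the sample size at which association becomes detectable, the requirement $\rho\gg\rho_0$ reads $n\gg n_0^{4/3}+\rho^{-2}$.

*Example 2.* Let $e_1,e_2$ be orthonormal, $S=\lambda e_1e_1^{\rm T}$ and $c=(\lambda/2)^{1/2}e_1+\rho^{1/2}e_2$, where $\rho=o(\lambda)$ and $\lambda\le\theta p^{-\xi}$. The nonzero eigenvalues of $C$ are asymptotic to $\lambda/2$ and $-2\rho$, and the corresponding squared projections of $c$ to $\lambda/2$ and $4\rho$. A polynomial with unit coefficient vector $a$ takes values $q_+,q_-$ at these eigenvalues divided by $\theta$, with $q_+-q_-=O(\lambda/\theta)$. Also,

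$$a^{\rm T}J_La=\{1+o(1)\}\lambda^2q_+^2/4-\{8+o(1)\}\rho^2q_-^2 .$$

The minimum is attained, up to a constant factor, by a linear polynomial with $q_+=0$. Thus, for $L\ge1$,

$$\kappa_L\asymp\frac{n^{1/2}\rho^2\lambda^2}{\theta^2(\theta^2+\lambda)}.$$

In this range a stronger confounder makes the effect easier to establish, although the confounder stays below the principal component threshold.

*Example 3.* Theorem 4(ii) remains true for binary haplotypes if $K$ is a sufficiently large constant. Its proof uses Gaussian laws with $\mathrm{rank}(S)=r$, $\mathrm{tr}(S)=O(\rho)$ and $\|c\|^2=O(\rho)$. Replace each haplotype coordinate by its sign. This preserves $H_0$ and cannot increase total variation distance.

With $D=\mathrm{diag}\{(1+S_{jj})^{-1/2}\}$, the vector $c$ becomes $(2/\pi)^{1/2}Dc$. By the arcsine formula, $S$ becomes $(2/\pi)DSD$ plus a positive semidefinite matrix of trace $O(\rho^3)$. Given $U\sim N(0,S)$, the signs are independent and their mean vector has norm at most $\|U\|$. Hoeffding's inequality then gives Condition 1, because the covariance matrix of $(h,y)$ is $I+o(1)$. The new laws therefore belong to $\mathcal A_r(\rho/2)$ for large $n$.

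## 4. Discussion

The assumption of conditionally independent and identically distributed haplotypes is essential. Disassortative mating, first-generation admixture, selective sampling and genotyping errors can produce an excess of heterozygotes that violates it. As with other association tests, a rejection may also be due to variants in linkage disequilibrium with the pathway.

Our optimality results concern consistency and orders of magnitude. Sample splitting and Markov's inequality lose constant factors, and we have not examined finite-sample power numerically. We do not treat power when $p/n\to\infty$, and Corollary 1 does not cover axes near the principal component threshold.

Theorem 1 holds for any function $\hat f$ chosen without the last part of the data. Biological weights, or directions selected by screening for sparse signals as in Liu et al. (2019), can therefore be added without affecting the level.

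## Appendix

We pass to subsequences freely when proving limits. Throughout, $\theta=O(1)$ and $\tau=\theta^2+\|c\|^2$. Differencing preserves Condition 1 with $2K$ in place of $K$.

### A.1. *Proofs of Lemma 1 and Theorem 1*

Put $W=\exp(-Z^4/4)$ and $W'=\exp(-Z'^4/4)$. Since $\cosh x\le\exp(x^2/2)$, we have $WW'\cosh(ZZ')\le1$. By dominated convergence,

$$E\{WW'\sinh(ZZ')\}=\sum_{k\text{ odd}}\{E(WZ^k)\}^2/k!\ge0 .$$

Subtraction proves Lemma 1.

For Theorem 1, condition on all parts but the last, and on the traits and ancestry variables in the last part. The pairs $m^{-1/4}(\hat f_i,\hat f_i')$ are then independent, and each satisfies the hypothesis of Lemma 1. Hence $T^{(L)}$ and $T_*^{(L)}$ have expectations at most one. The same holds for $T$, and Markov's inequality applies. ∎

### A.2. *Proof of Theorem 2*

We first find $\hat v\in\mathrm{span}(u_0,\ldots,u_L)$ such that

$$n^{1/2}\hat v^{\rm T}C\hat v/\|\hat v\|^2\to-\infty\quad\text{in probability}. \tag{A1}$$

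Since $\|\Sigma+S\|=O(1)$, Condition 1 gives, uniformly in nonrandom $u$,

$$\|\mathrm{cov}(\hat c)\|=O(n^{-1}),\qquad\|\mathrm{cov}(\hat S_ku)\|=O(\|u\|^2/n).$$

If $\|c\|^2/\theta\to\infty$, take $\hat v=\hat c$. Then $\|\hat c-c\|^2=O_{\rm p}(\theta^2)=o_{\rm p}(\|c\|^2)$. The left side of (A1) is $-n^{1/2}\|c\|^2\{1+o_{\rm p}(1)\}$, which diverges because $n^{1/2}\theta=p^{1/2}$.

We may therefore assume that $\|c\|^2=O(\theta)$. Induction with the identity $(C/\theta)u=(S/\theta)u-(c^{\rm T}u/\theta)c$ shows that the two families

$$\{(C/\theta)^kc\}_{k\le L},\qquad\{(S/\theta)^kc\}_{k\le L} \tag{A2}$$

are linear combinations of each other with bounded coefficients. By (2), there is thus a vector $v=\sum_ka_k(S/\theta)^kc$ with bounded $a_k$ and $v^{\rm T}Cv=-\kappa_L\tau n^{-1/2}$.

The errors $\Delta_k=u_k-(S/\theta)^kc$ have mean zero. We claim that $\|\mathrm{cov}(\Delta_k)\|=O(\tau/p)$. This holds for $k=0$ because $1/n=\theta^2/p$. If it holds for $k-1$, then $E\|u_{k-1}\|^2=O(\tau)$. The two terms in

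$$\Delta_k=(S/\theta)\Delta_{k-1}+(\hat S_k-S)u_{k-1}/\theta$$

are uncorrelated, and each has covariance of norm $O(\tau/p)$. This proves the claim.

Let $\hat v=\sum_ka_ku_k=v+\Delta$. Then

$$E\|\hat v\|^2=O(\tau),\qquad E(v^{\rm T}C\Delta)^2=O(\theta^2\tau^2/p)=O(\tau^2/n),$$

$$E(\Delta^{\rm T}S\Delta)=O\{\tau\,\mathrm{tr}(S)/p\}=O(\tau n^{-1/2}).$$

As $\Delta^{\rm T}C\Delta\le\Delta^{\rm T}S\Delta$, we obtain $n^{1/2}\hat v^{\rm T}C\hat v\le-\tau\{\kappa_L-O_{\rm p}(1)\}$, and (A1) follows.

Now condition on Step 1. Let $\ell$ be the minimum of $E(ff')$ over the functions in Step 2 with $E(f^2)\le1$. By (1) and (A1), $n^{1/2}\ell\to-\infty$ in probability. An orthonormal basis of this function space has at most $L+2$ elements, with bounded fourth moments. Hence the averages of $ff'$, $f^2$ and $f'^2$ in Step 2 differ from their expectations by $O_{\rm p}(n^{-1/2})E(f^2)$, uniformly in $f$.

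It follows that, with probability tending to one, the population minimizer divided by $2^{1/2}$ is feasible, and

$$E(\hat f^2)\le2,\qquad E(\hat f\hat f')\le\ell/2+O_{\rm p}(n^{-1/2}),$$

where the expectations are over a new observation. Condition 1 and the inequalities of Chebyshev and Markov now give $\log T^{(L)}=-m^{1/2}E(\hat f\hat f')+O_{\rm p}(1)\to\infty$ in probability. ∎

### A.3. *A comparison lemma*

The lower bound compares two mixtures that may both be far from pure noise. We couple them along the bidiagonal reduction of a Gaussian matrix, the reduction used by Dumitriu & Edelman (2002). What remains at the end is a subcritical spiked model of the kind studied by Onatski et al. (2013).

A configuration is a triple $\omega=(s,b,B)$, with $s>0$, $b\in\mathbb R^p$, and $B$ symmetric with $\|B\|<1$. Draw one uniform orthogonal matrix $\Omega$, and then $n$ independent pairs

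$$y\sim N(0,s),\qquad g\mid y\sim N(y\Omega b,\ I+\Omega B\Omega^{\rm T}).$$

Let $Q(\omega)$ be the law of the pairs. We allow the sample size and dimension to be $n-O(1)$ and $p-O(1)$, keeping $\theta$ unchanged. The overlap $\mathrm{ov}(P,\tilde P)$ of two laws is one minus their total variation distance.

**Lemma A1.** *For each $d$ there is $\eta_0>0$, depending only on $d$ and an upper bound for $\theta$, with the following property. Suppose that $s\to1$, that $B$ and $\tilde B$ have rank at most $d$, and that $\|B\|=O(\theta p^{-\xi})$ and $\|\tilde B\|\le\eta_0\theta$, where $\xi>0$. Consider the sequences*

$$\frac{\|b\|+\|\tilde b\|}{\theta},\qquad n^{1/2}|s-\tilde s|,\qquad\frac{p^{1/2}}{\theta^{k+2}}\,|b^{\rm T}B^kb-\tilde b^{\rm T}\tilde B^k\tilde b|\quad(k\ge0). \tag{A3}$$

*(i) If each tends to zero and $\|\tilde B\|=o(\theta)$, then $\mathrm{ov}\{Q(\omega),Q(\tilde\omega)\}\to1$.*

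*(ii) If each is bounded, then $\liminf\mathrm{ov}\{Q(\omega),Q(\tilde\omega)\}>0$.*

*Proof.* Take $\eta_0$ so small that $\eta_0\theta\le1/2$.

*A regression map.* For a unit vector $e$, put $\Pi=I-ee^{\rm T}$ and $\mu_k=e^{\rm T}B^ke$. Regress the component of an $N(0,I+B)$ vector in $e^\perp$ on its component along $e$. The result is the configuration $\Psi(B,e)=(s_+,b_+,B_+)$ on $e^\perp$, where

$$s_+=1+\mu_1,\qquad b_+=\Pi Be/s_+,\qquad B_+=\Pi(B-Bee^{\rm T}B/s_+)\Pi .$$

The rank does not increase, and $\|b_+\|\le2\|Be\|$. Also $\|B_+\|\le\|B\|$, because $(I+B_+)^{-1}$ is a compression of $(I+B)^{-1}$.

Expanding $\Pi$ expresses $b_+^{\rm T}B_+^kb_+$ as a fixed finite sum of terms $\pm s_+^{-i}\mu_{j_1}\cdots\mu_{j_l}$ with $j_1+\cdots+j_l\ge k+2$. Moreover, $\mu_j=O(\theta^j)$. Define $\tilde\mu_k$ from $(\tilde B,\tilde e)$ in the same way, and suppose that each of the sequences

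$$p^{1/2}\theta^{-k}|\mu_k-\tilde\mu_k|\quad(k\ge1) \tag{A4}$$

tends to zero in case (i), or is bounded in case (ii). Replacing one factor at a time in each term shows that $\Psi(B,e)$ and $\Psi(\tilde B,\tilde e)$ satisfy the hypotheses of the same case of the lemma.

We use induction on an integer $t\ge0$ for which

$$\|b\|^2=o(\theta^2p^{2t\xi-1/2}). \tag{A5}$$

By (A3), this holds whenever $2t\xi>1/2$.

*The case $t=0$.* If $\|B_1\|,\|B_2\|<1$, Gaussian integration shows that the likelihood ratios of $N(a_j,I+B_j)$ to $N(0,I)$, for $j=1,2$, have inner product

$$\det(I-B_1B_2)^{-1/2}\exp\big(a_1^{\rm T}Fa_2+\tfrac12a_1^{\rm T}FB_2a_1+\tfrac12a_2^{\rm T}B_1Fa_2\big),\qquad F=(I-B_2B_1)^{-1}.$$

Let $V$ have $d+1$ orthonormal columns whose span contains $b$ and the range of $B$. For independent rotations $\Omega_1,\Omega_2$, put $R=V^{\rm T}\Omega_1^{\rm T}\Omega_2V$. Apply the formula to observation $i$ with $a_j=y_i\Omega_jb$ and $B_j=\Omega_jB\Omega_j^{\rm T}$. In the power series expansions, every term of the exponent contains a factor $R$ or $R^{\rm T}$, and every term of the log determinant contains two.

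Write $Y=(y_1,\ldots,y_n)^{\rm T}$. Given $Y$ with $\|Y\|^2\le2n$, the likelihood ratio of the $g_i$ to standard Gaussian noise therefore has second moment at most

$$E\exp\big(K_1n\|B\|^2\|R\|_{\rm F}^2+K_1n\|b\|^2\|R\|_{\rm F}\big), \tag{A6}$$

where $K_1$ is an absolute constant. The entries of $p^{1/2}R$ are uniformly sub-Gaussian. Since $n\|B\|^2=o(p)$ and $n\|b\|^2=o(p^{1/2})$, (A6) tends to one. Thus $Q(\omega)$ is within $o(1)$ of $Q(s,0,0)$ in total variation.

In case (i), the same argument applies to $\tilde\omega$, by (A3) with $k=0$. The two laws of $Y$ have overlap tending to one, which gives the conclusion.

In case (ii), $n\|\tilde b\|^2=O(p^{1/2})$ and $n\|\tilde B\|^2\le\eta_0^2p$. The bound (A6) for $\tilde\omega$ is then at most a constant $K_2$, provided that $\eta_0$ is small. By Jensen's inequality, a likelihood ratio $\Lambda$ with $E(\Lambda^2)\le K_2$ satisfies

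$$E\min(1,\Lambda)\ge E\{\Lambda/(1+\Lambda)\}\ge1/(1+K_2).$$

The two laws of $Y$ have overlap bounded away from zero, and both concentrate on $\|Y\|^2\le2n$. The conclusion follows.

*The induction step.* Multiply the matrix with rows $g_i^{\rm T}$ on the left by an orthogonal matrix that depends only on $Y$ and has first row $Y^{\rm T}/\|Y\|$. The first row becomes $(\Omega x)^{\rm T}$, where

$$x=\|Y\|b+(I+B)^{1/2}z,\qquad z\sim N(0,I).$$

Given $(Y,x,\Omega)$, the other rows are independent $N(0,I+\Omega B\Omega^{\rm T})$ vectors.

Put $e=x/\|x\|$. The direction $\Omega e$ is uniform and independent of $(Y,x)$. Given $(Y,x,\Omega e)$, the restriction of $\Omega$ to $e^\perp$ is still uniform. In a basis that begins with $\Omega e$, the remaining rows thus have conditional law $Q\{\Psi(B,e)\}$. Overlap is jointly concave, so every coupling of $(Y,x)$ and $(\tilde Y,\tilde x)$ satisfies

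$$\mathrm{ov}\{Q(\omega),Q(\tilde\omega)\}\ge E\Big(1_{\mathcal E}\,\mathrm{ov}\big[Q\{\Psi(B,e)\},Q\{\Psi(\tilde B,\tilde e)\}\big]\Big), \tag{A7}$$

where $\mathcal E=\{Y=\tilde Y,\ \|x\|=\|\tilde x\|\}$.

Couple $Y$ and $\tilde Y$ maximally. Next draw the projection $x_0=VV^{\rm T}x$ and its counterpart $\tilde x_0$. For each $k\ge0$,

$$x_0^{\rm T}B^kx_0=\|Y\|^2b^{\rm T}B^kb+O_{\rm p}\{\theta^k(n^{1/2}\|b\|+1)\},$$

and likewise for $\tilde x_0$. By (A3), on $\{Y=\tilde Y\}$ the difference

$$x_0^{\rm T}B^kx_0-\tilde x_0^{\rm T}\tilde B^k\tilde x_0 \tag{A8}$$

is $o_{\rm p}(\theta^kp^{1/2})$ in case (i) and $O_{\rm p}(\theta^kp^{1/2})$ in case (ii).

The variable $\|x\|^2-\|x_0\|^2$ is chi-squared with $p-O(1)$ degrees of freedom, independently of $(Y,x_0)$. After standardization it converges to a normal variable in total variation. Given the variables already drawn, couple $\|x\|^2$ and $\|\tilde x\|^2$ maximally. By (A8) with $k=0$, $\mathrm{pr}(\mathcal E)$ tends to one in case (i) and is bounded away from zero in case (ii).

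We have $\|x\|^2\ge p/2$ with probability tending to one. Dividing (A8) by $\|x\|^2$ shows that, on $\mathcal E$, each sequence in (A4) is $o_{\rm p}(1)$ or $O_{\rm p}(1)$, respectively. Furthermore,

$$\|b_+\|^2\le4\|B\|^2\|x_0\|^2/\|x\|^2=O_{\rm p}\{p^{-2\xi}(\|b\|^2+\theta^2/p)\},$$

which gives (A5) in probability with $t-1$ in place of $t$.

These countably many bounds hold deterministically on a subevent of $\mathcal E$. In case (i), a diagonal argument gives a subevent with probability tending to one. In case (ii), discarding probability $2^{-k}\epsilon$ for the $k$th bound, with $\epsilon$ small, leaves probability bounded away from zero. The induction hypothesis applies to every sequence of outcomes in these subevents, and hence uniformly over them. Inequality (A7) completes the proof. ∎

### A.4. *Proofs of Theorem 3 and Corollary 1*

A Gaussian law $P(S,c)$ belongs to $H_0$ if $C$ is positive semidefinite. To see this, take $U=(y,Z)$ with $Z\sim N(0,C)$ independent of $y$, and let each haplotype be $yc+Z$ plus independent standard Gaussian noise. In particular, we may assume that $c\ne0$.

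Put $e=c/\|c\|$ and $\delta=\tau/(p^{1/2}\|c\|^2)$, so that $\delta\ge p^{-1/2}$. Let $\nu$ be the spectral measure of $C/\theta$ at $e$. It is a probability measure on $[-p^{-\xi},p^{-\xi}]$. By (2), the matrix $(\int x^{i+j+1}d\nu)_{i,j=0}^L$ has no eigenvalue below $-\kappa_L\delta$.

In case (i), put $\eta=\max\{p^{-\xi},\kappa_L^{1/(2L+2)}\}$, which tends to zero. In case (ii), put $\eta=\min(1,\eta_0/2)$, where $\eta_0$ comes from Lemma A1 with $d$ at least $2L+2$ and at least the rank of $C$. Let $\nu_0$ be uniform on $[0,\eta]$. Its corresponding moment matrix has no eigenvalue below $\gamma_L\eta^{2L+1}$, for a constant $\gamma_L>0$. Define

$$\epsilon=\kappa_L\delta/(\gamma_L\eta^{2L+1}),\qquad\nu_1=(\nu+\epsilon\nu_0)/(1+\epsilon).$$

Then $\epsilon=o(\delta)$ in case (i) and $\epsilon=O(\delta)$ in case (ii). For large $n$, every polynomial $q$ of degree at most $L$ satisfies

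$$\int xq(x)^2\,d\nu_1\ge0,\qquad\int(\eta-x)q(x)^2\,d\nu_1\ge0 .$$

The truncated Hausdorff moment theorem (Schmüdgen, 2017, Ch. 10) states that these inequalities hold if and only if some positive measure $\tilde\nu$ on $[0,\eta]$ has the same moments as $\nu_1$ of orders $0,\ldots,2L+1$. The measure can be chosen to have at most $2L+2$ atoms.

For $k\le2L+1$, the $k$th moments of $\nu$ and $\tilde\nu$ differ by at most $2\epsilon$. For $k\ge2L+1$,

$$\Big|\int x^kd\nu\Big|\le p^{-(2L+1)\xi}=o(\delta),\qquad0\le\int x^kd\tilde\nu\le\int x^{2L+1}d\tilde\nu\le2\epsilon+o(\delta).$$

Choose a positive semidefinite $\tilde C$, of rank at most $2L+2$ and norm at most $\eta\theta$, such that $\tilde C/\theta$ has spectral measure $\tilde\nu$ at $e$. Then $P(\tilde C+cc^{\rm T},c)$ and all its rotations belong to $H_0$. For every $k$,

$$e^{\rm T}C^ke-e^{\rm T}\tilde C^ke=o(\theta^k\delta)\ \text{ in case (i)},\qquad O(\theta^k\delta)\ \text{ in case (ii)}. \tag{A9}$$

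Under both laws, $(h-h')/2^{1/2}$ is standard Gaussian and independent of $y$ and $g=(h+h')/2^{1/2}$, so it can be discarded. Averaging over rotations leaves $Q(1,b,B)$ and $Q(1,b,\tilde B)$, with $b=2^{1/2}c$, $B=2C$ and $\tilde B=2\tilde C$.

If $\|c\|=o(\theta)$, then $\|c\|^2\delta=O(\theta^2p^{-1/2})$. By (A9), Lemma A1 applies directly.

Otherwise we may assume that $\theta=O(\|c\|)$, so that $\delta=O(p^{-1/2})$. Reveal $\Omega e$, which can only reduce the overlap. The vectors $g_i-y_i\Omega b$ are now observed. In a basis beginning with $\Omega e$, their laws are $Q\{\Psi(B,e)\}$ and $Q\{\Psi(\tilde B,e)\}$, independently of $(Y,\Omega e)$. Since (A9) supplies the bounds in (A4), Lemma A1 applies to this pair.

In either situation, the overlap tends to one in case (i) and is bounded away from zero in case (ii). As $\pi_n-\alpha_n$ is at most one minus the overlap, Theorem 3 follows.

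Necessity in Corollary 1 follows from case (ii) along a subsequence. For sufficiency, every sequence of rotated laws satisfies the assumptions of Theorem 2, since $\mathrm{tr}(S)=O(\theta)$. Thus $T\to\infty$ in probability uniformly in $\Omega$, and we may let its level tend to zero sufficiently slowly. ∎

### A.5. *Proof of Theorem 4*

For $a>0$, define

$$\psi(a)=\frac{n^{1/2}a^{2r+2}}{\theta^{2r}(\theta^2+a)}\asymp\min\{n^{1/2}(a/\theta)^{2r+2},\ p^{1/2}(a/\theta)^{2r+1}\}.$$

Then $\psi(a)$ tends to zero or infinity when $a/\rho_r$ does.

*Part (i): reduction to weak axes.* Write $\Gamma=\Sigma+S$ and $\hat S-S=\Gamma^{1/2}D\Gamma^{1/2}$, working on the range of $\Gamma$. For $m$ independent and identically distributed vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, the sample second moment matrix has spectral error $O\{(p/m)^{1/2}+p/m\}$ with probability at least $1-2\exp(-p)$ (Vershynin, 2012, Remark 5.40). Applying this to $\Gamma^{-1/2}(h\pm h')$ gives $\|D\|=O(\theta)$ with probability tending to one.

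Let $\Pi$ project on the leading $r$ eigenvectors of $\Gamma$. Condition 1 gives $\|\Pi D\Pi\|=O_{\rm p}(n^{-1/2})$, and the other eigenvalues of $\Gamma$ are bounded by (3). For $x=\Gamma^{1/2}u$, we have $\|x\|^2\le K\|u\|^2+u^{\rm T}Su$ and $\|(I-\Pi)x\|=O(\|u\|)$. Hence, with probability tending to one, for a constant $K_3$ and all $u$,

$$|u^{\rm T}(\hat S-S)u|\le\|\Pi D\Pi\|\,\|x\|^2+2\|D\|\,\|x\|\,\|(I-\Pi)x\|\le\tfrac12u^{\rm T}Su+K_3\theta\|u\|^2 .$$

On this event $\hat S\preceq\hat S_+\preceq\hat S+K_3\theta I$. It follows that, for a constant $K_4$,

$$S\preceq K_4\theta M^{-2},\qquad M^{-2}\preceq K_4(I+S/\theta).$$

The first inequality gives $\|MSM\|\le K_4\theta$. The second, with (4) and the vector $M^{-1}w$, gives $\lambda_{\min}(MCM)\le-\rho/K_4$. Condition 1 and (3) are preserved because $\|M\|\le1$.

Condition on the reserved part and rename the transformed parameters. We now have

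$$\|S\|=O(\theta),\quad\mathrm{tr}(S)=O(pn^{-1/2}),\quad\lambda_{r+1}\le K\rho_r,\quad\lambda_{\min}(C)=-a,\quad a/\rho_r\to\infty .$$

By Theorem 2, it suffices to show that $\kappa_r\to\infty$ along every such sequence. This will give $T_*^{(r)}\to\infty$ in probability, uniformly over $\mathcal A_r(\rho)$.

*Part (i): bounding the index.* If $\|c\|^2/\theta\to\infty$, then $\kappa_r\ge\kappa_0\sim n^{1/2}\|c\|^2\to\infty$. Assume therefore that $\|c\|^2=O(\theta)$, so that $a=O(\theta)$.

The eigenvector of $C$ for the eigenvalue $-a$ can be written as $v=(S+aI)^{-1}c$, with $c^{\rm T}v=1$. Consequently

$$\|v\|^2\ge(\lambda_1+a)^{-1},\qquad\|c\|^2\le\lambda_1+a .$$

Set $x_l=\lambda_l$ for $l\le r$ and $x_{r+1}=0$, and define

$$q(x)=\sum_{l=1}^{r+1}\frac1{x_l+a}\prod_{j<l}\frac{x_j-x}{x_j+a},\qquad\text{so that}\qquad1-(x+a)q(x)=\prod_{l=1}^{r+1}\frac{x_l-x}{x_l+a}.$$

The last product vanishes at $\lambda_1,\ldots,\lambda_r$. At the other eigenvalues of $S$, its absolute value is at most $\lambda_{r+1}/a=o(1)$. Thus $v_1=q(S)c$ differs from $v$ by a vector of norm $o(\|v\|)$ in the span of the remaining axes. Since $(C+aI)v=0$ and $C\preceq S$,

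$$v_1^{\rm T}Cv_1\le(v_1-v)^{\rm T}(S+aI)(v_1-v)-a\|v_1\|^2\le-\frac{a}{2(\lambda_1+a)}$$

for large $n$.

As a polynomial in $x/\theta$, $q$ has degree at most $r$ and coefficients $O\{\theta^r/\prod_l(x_l+a)\}$, because each $x_l+a$ is $O(\theta)$. By (A2), the same bound holds for the coefficients of $v_1$ in terms of the $(C/\theta)^kc$. Hence, up to positive constant factors,

$$-\lambda_{\min}(J_r)\gtrsim\frac{a\prod_{l=1}^{r+1}(x_l+a)^2}{(\lambda_1+a)\theta^{2r}}\gtrsim\frac{(\lambda_1+a)a^{2r+1}}{\theta^{2r}} .$$

For $r=0$, the second step uses $\lambda_1=o(a)$. Finally, $\tau\le\theta^2+\lambda_1+a$ and $x/(\theta^2+x)$ is increasing in $x$. Therefore $\kappa_r\gtrsim\psi(a)\to\infty$.

*Part (ii).* Let $e_1,\ldots,e_{r+1}$ be coordinate vectors, and put

$$c=\{(r+1)\rho\}^{1/2}e_1,\qquad S=(r+1)^2\rho\sum_{l=1}^r(e_l-e_{l+1})(e_l-e_{l+1})^{\rm T}.$$

The matrix $S$ has rank $r$. The unit vector $w$ proportional to $e_1+\cdots+e_{r+1}$ satisfies $Sw=0$ and $(w^{\rm T}c)^2=\rho$. Hence, for large $n$, $P(S,c)$ and all its rotations belong to $\mathcal A_r(\rho)$.

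Let $\tilde C=C+(r+1)^2\rho\,e_{r+1}e_{r+1}^{\rm T}$. This matrix is positive semidefinite, since the Cauchy–Schwarz inequality gives

$$x_1^2\le(r+1)\Big\{\sum_{l=1}^r(x_l-x_{l+1})^2+x_{r+1}^2\Big\}$$

for every vector $x$. The matrices $C$ and $\tilde C$ are tridiagonal and differ only in entry $(r+1,r+1)$. Therefore $c^{\rm T}C^kc=c^{\rm T}\tilde C^kc$ for $k\le2r$, and for larger $k$ both quantities are $O(\rho^{k+1})$.

For each fixed $L$, the matrix $J_L$ is thus within $O(\rho^{2r+2}/\theta^{2r})$ of the positive semidefinite Hankel matrix formed from $\tilde C$. It follows that $\kappa_L=O\{\psi(\rho)\}\to0$. Since $\rho=o(\rho_r)=o(\theta p^{-1/(4r+4)})$, Theorem 3(i) applies with $\xi=1/(4r+4)$ and $L=r+1$. The average power over rotations, and hence the minimum power over $\mathcal A_r(\rho)$, is at most $\alpha+o(1)$. ∎
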